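# A Poisson Driven Cox Process: Minimax Risk and a Phase Transition for the Jump Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Walker (2023) found the exact likelihood of the Cox process with intensity $\beta_0+wY(t)$, where $Y$ is a latent Poisson process with intensity $\gamma$, and fitted it with the jump size $w$ held fixed. We determine what any method can achieve from one path on $[0,T]$, as $T\to\infty$, when $w$ is unknown. We take $\beta_0$ known, a compact parameter set, and a smooth finite-dimensional family for $\gamma$ of unknown scale, whose integral $\Gamma$ is regularly varying with index $a>0$. If $\Gamma(T)\gg\sqrt T\log T$, the minimax relative mean squared error for $w$ is asymptotically $4/\sqrt{awT}$. This covers polynomial $\gamma$, whose leading coefficient has the same risk. If $\Gamma(T)\ll\sqrt T\log T$, the risk is $T^{-1-a+o(1)}$, and for $a<1/2$ it is asymptotically the same as if $Y$ were observed. So as events become more numerous and the threshold is crossed, the risk rises from $T^{-3/2+o(1)}$ to order $T^{-1/2}$.

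## 1 Introduction

A Cox process explains over-dispersed counts by making the intensity of a Poisson process random. In shot noise models, see Møller (2003), each point of a latent process adds a contribution to the intensity, and the size of the contribution governs the over-dispersion.

Wang and Walker (2023) studied the case in which the observed process $X$ has intensity $\beta_0+wY(t)$, with $Y$ a non-homogeneous Poisson process of intensity $\gamma$. They integrated out $Y$ exactly and used the resulting likelihood to estimate a polynomial $\gamma$ from a single path. Their simulations treat $w$ as known, and their data analysis fixes it through a preliminary transformation. The natural next step is to estimate $w$ too, and we show how far that step can go.

The mean of $X$ determines only the product $w\gamma$. The two factors can be separated through the size of the fluctuations of the intensity, or through the fact that the intensity lives on a lattice of spacing $w$.

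The closest work on the first route concerns a diffusion observed with noise at $n$ times. Gloter and Jacod (2001) established the rate $n^{-1/4}$ and the Fisher information for its volatility, and Reiß (2011) built efficient estimators from sine transforms on blocks. Stoltenberg et al. (2019) estimate the quadratic covariation between a volatility and a latent intensity. The second route goes back to the cosine quantogram of Kendall (1974). Duval and Hoffmann (2011) study the passage from Poisson to Gaussian behavior for a compound Poisson process with jumps $\pm1$, sampled without noise, and find that the information changes smoothly. We know of no minimax result for the model of Wang and Walker.

Our main result, Theorem 4, shows that here the passage is abrupt. Under the assumptions of Section 2, write $\Gamma(T)=\mathrm E\,Y(T)=T^{a+o(1)}$. The minimax value of $\mathrm E(\hat w/w-1)^2$ is then

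$$
\frac{4+o(1)}{\sqrt{awT}}\quad\text{if }\Gamma(T)\gg\sqrt T\log T,\qquad\quad T^{-1-a+o(1)}\quad\text{if }\Gamma(T)\ll\sqrt T\log T .
$$

The first expression is what the formula of Gloter and Jacod would predict for a Gaussian $Y$. A central limit theorem cannot justify it, however. The relevant block statistics are asymptotically normal as soon as $\Gamma(T)\gg\sqrt T$, yet for $\Gamma(T)\sim\sqrt{T\log T}$ the prediction is too large by a factor $T^{1-o(1)}$. We therefore bound the information of the marginal process directly.

Section 2 gives the assumptions. Section 3 splits the processes into blocks, and Section 4 states the information bound. Section 5 constructs estimators and Section 6 derives the minimax risk. Examples are in Section 7, and the longer proofs are collected in the Appendix.

## 2 Model and Background

Let $Y$ be a Poisson process with intensity $\gamma$ and $Y(0)=0$, and put $\Gamma(t)=\int_0^t\gamma$. Given $Y$, let $X$ be a Poisson process with intensity $\beta(t)=\beta_0+wY(t)$, where $\beta_0\ge0$ is known. We observe $X$ on $[0,T]$. The history of $(X,Y)$ up to time $t$ is $\mathcal F_t$. Two assumptions hold throughout.

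**(A1)** We have $\gamma=\sum_{i=1}^q\theta_ig_i$, for known functions $g_i$ which are integrable on bounded intervals and continuously differentiable for large $t$. The leading function $g=g_1$ is positive and, for some $a>0$, as $t\to\infty$,

$$
tg'(t)/g(t)\to a-1,\qquad |g_i(t)|+t|g_i'(t)|=o(g(t))\quad(i\ge2).
$$

**(A2)** The parameter $(w,\theta)$ lies in a compact set $\Theta$ on which $0<w_-\le w\le w_+$, $\theta_1>0$ and $\gamma\ge0$. For some $\epsilon_0>0$, the set contains an arc

$$
(w_0e^{\epsilon},\ \theta^0e^{-\epsilon}),\qquad|\epsilon|\le\epsilon_0. \tag{1}
$$

The mean of $X$ is constant along this arc. Polynomials of degree $p$ satisfy (A1) with $a=p+1$.

Put $G(t)=\int_0^tg$. By Karamata's theorem for regularly varying functions,

$$
\Gamma(t)\sim\theta_1G(t)=t^{a+o(1)},\qquad \frac{t\gamma(t)}{\Gamma(t)}\to a,\qquad \mathrm E\,X(T)\sim w\int_0^T\Gamma\sim\frac{wT\,\Gamma(T)}{1+a}. \tag{2}
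$$

All limits and order symbols are uniform over $\Theta$, and $c,C$ denote positive constants which may change from line to line. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$.

A rough calculation explains the plan. The count in a window of length $L$ near time $t$ measures the level of $Y$ with variance about $\Gamma(t)/(wL)$, while $Y$ itself fluctuates with variance $\gamma(t)L$. These balance when $L$ is of order $\sqrt t$, so we use blocks of that length. There are of order $\sqrt T$ such blocks. We show that if each holds many more than $\log T$ latent jumps, then each contributes only a bounded amount of information along (1).

## 3 Blocking of the Processes

### 3.1 Superposition

We multiply finite signed measures on point configurations by convolution, so that the product of two laws is the law of the superposition of independent samples. With the total variation norm $\|\cdot\|$, this gives a commutative Banach algebra. Its unit is the point mass at the empty configuration. Such algebras, and the device of splitting a compound Poisson law into equal factors, are familiar from Poisson approximation; see Le Cam (1960) and Čekanavičius (2016).

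Write $\langle\mu,f\rangle=\int f\,d\mu$. For integrable $\phi$ define the measure $\Delta(\phi)$ by

$$
\langle\Delta(\phi),f\rangle=\int\phi(t)\{f(\{t\})-f(\emptyset)\}\,dt .
$$

Then $\|\Delta(\phi)\|\le2\int|\phi|$, and for $\phi\ge0$ the measure $e^{\Delta(\phi)}$ is the Poisson law with intensity $\phi$. Put

$$
H_s=w\Delta(\mathbf 1_{(s,T]}),\qquad D_s=e^{H_s}-1 .
$$

A latent jump at $s$ generates events with law $1+D_s$, so the law of $X$ is

$$
P=\exp\Big\{\beta_0\Delta(\mathbf 1_{(0,T]})+\int_0^T\gamma(s)D_s\,ds\Big\}.
$$

Replace $(w,\gamma)$ by $(we^\epsilon,\gamma e^{-\epsilon})$. The law is then a smooth function of $\epsilon$ in norm, with derivative at zero

$$
\dot P=\int_0^T\gamma(s)\{H_s(1+D_s)-D_s\}P\,ds. \tag{3}
$$

### 3.2 A Single Block

Fix a block $I=(u,u']$ of length $L$ and a number $\ell>0$, which will serve as a floor for the intensity on $I$. Assume $m=\int_I\gamma>0$ and put

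$$
\rho=\frac1m+\frac{w^2L}{\ell}.
$$

The *algebra of the block* consists of the finite signed measures on pairs $(n,x)$, where $n$ counts latent jumps in $I$ and $x$ is a configuration of events in $I$. Multiplication is again convolution.

Map the point mass at $(n,x)$ to the law of $x$ superposed with a Poisson process of rate $nw$ on $(u',T]$. This defines a homomorphism into the algebra of Section 3.1 which does not increase norms. If $z$ is the point mass at $(1,\emptyset)$ and $u\le s\le u'$, then $z\exp\{w\Delta(\mathbf 1_{(s,u']})\}-1$ is mapped to $D_s$. We use the same symbol for an element and its image.

For $0<\tau\le1$ define, in the algebra of the block,

$$
Q^\tau=\exp\Big\{\tau\ell\Delta(\mathbf 1_I)+\tau\int_I\gamma(s)D_s\,ds\Big\},\qquad Q=Q^1 .
$$

Thus $Q$ is the law of $(n,x)$ when the intensity enters the block at level $\ell$. Let $|\mu|_\tau$ be the $L^2(Q^\tau)$ norm of the density of $\mu Q^\tau$ with respect to $Q^\tau$, taken to be infinite if there is no density. It equals the supremum of $\langle\mu Q^\tau,f\rangle$ over bounded $f$ with $\langle Q^\tau,f^2\rangle\le1$. Hence it obeys the triangle inequality for series and integrals. Also, for $\tau+\tau'\le1$,

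$$
|\mu\mu'|_{\tau+\tau'}\le|\mu|_\tau\,|\mu'|_{\tau'}. \tag{4}
$$

Indeed, let $S,S'$ be the two densities and let $\xi\sim Q^\tau$ and $\xi'\sim Q^{\tau'}$ be independent. The product then has density $\mathrm E[S(\xi)S'(\xi')\mid\xi+\xi']$, and Jensen's inequality gives (4).

**Lemma 1.** *For $u\le s\le u'$ we have $|D_s|_\tau^2\le e^{\rho/\tau}-1$. Consequently $|D_s^k|_1^2\le(e^{k\rho}-1)^k$ for every $k\ge1$.*

**Proof.** Replacing $(\gamma,\ell)$ by $(\tau\gamma,\tau\ell)$, we may take $\tau=1$. Under $Q$, let $\mathcal S$ be the set of latent jumps. For $r\in\mathcal S$, let $\Lambda_r$ be the likelihood ratio of the events, given $\mathcal S$, for moving the jump at $r$ to $s$. The move changes the intensity by at most $w$, and the intensity is at least $\ell$. Hence $\mathrm E[\Lambda_r^2\mid\mathcal S]\le\exp(w^2L/\ell)$.

Mecke's formula states that $\mathrm E\sum_{r\in\mathcal S}h(\mathcal S\setminus\{r\})=m\,\mathrm E\,h(\mathcal S)$. It gives

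$$
\langle(1+D_s)Q,f\rangle=\mathrm E\Big[f(n,x)\,\frac1m\sum_{r\in\mathcal S}\Lambda_r\Big].
$$

By Minkowski's inequality given $\mathcal S$,

$$
|1+D_s|_1^2\le\frac{\mathrm E\,n^2}{m^2}\,e^{w^2L/\ell}=\Big(1+\frac1m\Big)e^{w^2L/\ell}\le e^\rho .
$$

Since $(1+D_s)Q$ is a probability measure, $|D_s|_1^2=|1+D_s|_1^2-1$. The second claim follows from (4) with $k$ factors and $\tau=1/k$. $\square$

The exact constant requires a finer bound for the second power.

**Lemma 2.** *Suppose $\rho\le1$ and $0<\gamma_-\le\gamma\le\gamma_+$ on $I$. Put $\delta^2=\ell/(w^2\gamma_-)$. Then, with an absolute constant $C$,*

$$
\Big|\frac12\int_I\gamma(s)D_s^2\,ds\Big|_1\le\frac{\gamma_+}{\gamma_-}\Big(\frac12+\frac{L}{8\delta}\Big)^{1/2}+Cm\rho^{3/2}.
$$

See the Appendix for the proof.

### 3.3 Joining the Blocks

Partition an interval $(t_0,T]$ into blocks $I=(u,u']$, each with its own floor $\ell$ and law $Q_I$. Let $p_I=\Pr(\beta(u)<\ell)$, and assume $p_I<1$.

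**Lemma 3.** *One can construct $X\sim P$ together with independent variables $\xi_I\sim Q_I$ so that the following holds. If $\mu$ is in the algebra of $I$ and $\mu Q_I$ has density $S$ with respect to $Q_I$, then for all bounded $f$,*

$$
\big|\langle\mu P,f\rangle-\mathrm E[S(\xi_I)f(X)]\big|\le4p_I\|\mu\|\,\|f\|_\infty .
$$

*In particular, $\|\mu P\|\le|\mu|_1+4p_I\|\mu\|$.*

**Proof.** Run the model up to $t_0$, draw the $\xi_I=(n_I,x_I)$ independently, and pass through the blocks in order, setting $Y(u')=Y(u)+n_I$. If $\beta(u)\ge\ell$, let the events in $I$ be $x_I$ together with an independent Poisson process of rate $\beta(u)-\ell$. Otherwise draw them afresh from their conditional law under the model, given $Y(u)$ and $n_I$. Then $X\sim P$.

Fix $I$. The event $\{\beta(u)\ge\ell\}$ is independent of $\xi_I$. Given this event and $\xi_I=(n,x)$, the process $X$ is distributed as an independent superposition of $x$, a Poisson process of rate $nw$ on $(u',T]$, and a remainder whose law $P_I$ does not depend on $(n,x)$. Dropping the conditioning on the event changes this conditional law by at most $2p_I$ in norm. Integrating against $Q_I$ and against $\mu Q_I$ gives

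$$
\|P-Q_IP_I\|\le2p_I,\qquad\big|\mathrm E[S(\xi_I)f(X)]-\langle\mu Q_IP_I,f\rangle\big|\le2p_I\|\mu\|\,\|f\|_\infty .
$$

Together these prove the lemma. $\square$

## 4 Information in the Marginal Process

**Theorem 1.** *Suppose $G(T)/(\sqrt T\log T)\to\infty$, and let $\eta>0$. For all large $T$, all parameters in $\Theta$ and all bounded $f$,*

$$
|\langle\dot P,f\rangle|\le\{\mathcal I\,\operatorname{Var}f(X)\}^{1/2}+T^{1/8}\|f\|_\infty, \tag{5}
$$

*where $\mathcal I=(1+\eta)\sqrt{awT}/4$.*

The argument, given in the Appendix, expands $H_s=\log(1+D_s)$ in (3) to about $\log T$ terms. The linear term cancels, Lemma 2 handles the quadratic term, and Lemma 1 controls the rest.

Without its last term, (5) would say that the Fisher information is at most $\mathcal I$. The usual proof of the van Trees inequality, see Gill and Levit (1995), tolerates the extra term.

**Lemma 4.** *Suppose (5) holds at every point of the arc (1) with $|\epsilon|\le T^{-1/5}$, for a common $\mathcal I\ge c\sqrt T$. Then every estimator $\hat w$ has $\mathrm E(\hat w/w-1)^2\ge(1-o(1))/\mathcal I$ at one of these points. The same is true for estimators of $\theta_1$.*

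**Proof.** Put $r=T^{-1/5}$. Clipping the estimator to the range of its target does not increase the loss. It then corresponds to an estimator $\hat\epsilon\in[-r,r]$, and the loss is $(1+o(1))(\hat\epsilon-\epsilon)^2$.

Take the prior density $p(\epsilon)=r^{-1}\cos^2\{\pi\epsilon/(2r)\}$, for which $\int p'^2/p=\pi^2/r^2$. With $h(\epsilon)=\mathrm E_\epsilon\hat\epsilon$, integration by parts gives $1=\int h'p+\int(h-\epsilon)p'$. Bound $h'$ by (5) and apply the Cauchy–Schwarz inequality to get

$$
1-T^{1/8}r\le\Big(\mathcal I+\frac{\pi^2}{r^2}\Big)^{1/2}\Big(\int\mathrm E_\epsilon(\hat\epsilon-\epsilon)^2\,p(\epsilon)\,d\epsilon\Big)^{1/2}.
$$

The result follows since $T^{1/8}r\to0$ and $r^{-2}=o(\mathcal I)$. $\square$

## 5 Estimators

### 5.1 Frequent Jumps

We adapt the sine statistics of Reiß (2011) to the event times. Fix large constants $b$ and $B$, and put $k_0=\lceil Bb\rceil$. Use the blocks $(u_j,u_{j+1}]$ with $u_j=(bj)^2$ and $J_0\le j<J$, where $J=\lfloor\sqrt T/b\rfloor$ and $J_0=\lceil\sqrt J\rceil$.

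On a block $I=(u,u+L]$, let $\Phi(t)$ be the vector with entries $\sqrt2\sin\{\pi k(t-u)/L\}$ for $1\le k\le k_0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the $q$ vectors $\int_Ig_i\Phi$. For a pilot value $\tilde w$, put

$$
\Sigma_v=\operatorname{diag}\Big(1+\frac{\pi^2k^2}{4ab^2v}\Big)_{k\le k_0},\qquad A=\Pi\,\Sigma_{\tilde w}^{-2}\,\Pi,\qquad U=-\int_I\Phi'\,dX,
$$

$$
W=\frac{U^\top AU-\int_I\Phi'^\top A\Phi'\,dX}{g(u)L},\qquad V=-\frac{\int_I(\Phi^\top A\Phi)'\,dX}{g(u)L}.
$$

A subscript $j$ indicates the block. The estimator $\hat w$ is $\sum_jW_j/\sum_jV_j$ clipped to $[w_-,w_+]$, or $w_-$ if the denominator vanishes. The pilot $\tilde w$ is the same estimator computed from the data on $[0,u_{J_0}]$, with $w_-$ as its own pilot value.

**Theorem 2.** *Suppose $G(T)/\sqrt T\to\infty$. For every $\eta>0$ there are $b$ and $B$ such that*

$$
\limsup_{T\to\infty}\ \sup_\Theta\ \sqrt{awT}\;\mathrm E(\hat w/w-1)^2\le4+\eta,
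$$

*and the same holds with $w/\hat w$ in place of $\hat w/w$.*

### 5.2 Rare Jumps

Here we search for the lattice, following the idea of Kendall (1974). Put $n=G(T)$, $L=\sqrt T$ and $\alpha=20^{-1/a}$. Now let $J=\lfloor(1-\alpha)\sqrt T\rfloor$ and $t_j=\alpha T+(j-1)L$ for $1\le j\le J$. For a trial spacing $v$, define

$$
\zeta_j(v)=\exp\Big\{2\pi i\,\frac{X(t_j+L)-X(t_j)-\beta_0L}{vL}\Big\}.
$$

Let $N=\lceil Jn^{-7/10}\rceil$. Accept $v$ if both of the following hold:

- **(a)** $\operatorname{Re}\sum\zeta_j(v)\ge Nn^{-1/100}$ for every run of $N$ consecutive indices;
- **(b)** $|\operatorname{Im}\sum_{j=1}^J\zeta_j(v)|\le\sqrt n\log T$.

Take $\lceil T^2\rceil$ equally spaced trial values from $w_-$ to $w_+$. Let $\check w$ be the largest accepted value, or $w_-$ if there is none.

**Theorem 3.** *Suppose $G(T)/(\sqrt T\log T)\to0$. Outside an event of negligible probability,*

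$$
|\check w/w-1|\le Ce^{Cn/\sqrt T}\,\frac{\log T}{\sqrt{nT}}=T^{-(1+a)/2+o(1)}. \tag{6}
$$

*If $a<1/2$, there is also an estimator with $\mathrm E(\hat w/w-1)^2\le(1+o(1))/\mathrm E\,X(T)$.*

Theorems 2 and 3 are proved in the Appendix.

## 6 Minimax Risk

**Theorem 4.** *Assume (A1) and (A2), and take infima over all estimators based on $X$ on $[0,T]$.*

*(i) If $G(T)/(\sqrt T\log T)\to\infty$, then*

$$
\inf_{\hat w}\sup_\Theta\ \sqrt{awT}\;\mathrm E(\hat w/w-1)^2\to4 .
$$

*(ii) If $G(T)/(\sqrt T\log T)\to0$, then*

$$
\inf_{\hat w}\sup_\Theta\ \mathrm E(\hat w/w-1)^2=T^{-1-a+o(1)} .
$$

*(iii) If $a<1/2$, then*

$$
\inf_{\hat w}\sup_\Theta\ \mathrm E[X(T)]\;\mathrm E(\hat w/w-1)^2\to1,
$$

*and the limit is unchanged if the estimators may also use $Y$.*

**Proof.** Part (i) follows from Theorem 1, Lemma 4 and Theorem 2, on letting $\eta\to0$. The upper bounds in (ii) and (iii) follow from Theorem 3, since $\check w$ is bounded.

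For the remaining lower bounds, suppose $(X,Y)$ is observed. The score along (1) is

$$
-\{Y(T)-\Gamma(T)\}+\int_0^T\frac{wY(t)}{\beta(t)}\{dX(t)-\beta(t)\,dt\},
$$

with $0/0=0$. The two terms are uncorrelated, so the variance is at most $\Gamma(T)+w\int_0^T\Gamma=(1+o(1))\,\mathrm E\,X(T)$. By the Cauchy–Schwarz inequality, (5) holds for functions of $(X,Y)$ with this value of $\mathcal I$. Now apply Lemma 4 and (2). $\square$

## 7 Illustrations

### 7.1 Polynomial Intensities

For the intensities fitted by Wang and Walker, the bound also limits the estimation of $\gamma$ itself.

**Corollary 1.** *Let $\gamma$ be a polynomial of degree $p$ with leading coefficient $\theta_1$, and assume (A2). Then*

$$
\inf_{\hat\theta_1}\sup_\Theta\sqrt{(p+1)wT}\;\mathrm E(\hat\theta_1/\theta_1-1)^2\to4 .
$$

*If $w$ is known, a risk of $O(T^{-p-1})$ is attainable.*

**Proof.** The lower bound follows from Theorem 1 and Lemma 4. For the upper bounds, choose a polynomial $\Psi$ vanishing at 0 and 1, with $\int_0^1x^k\Psi(x)\,dx=\mathbf 1(k=p)$ for $0\le k\le p$. Put $Z=-T^{-p-2}\int_0^T\Psi'(t/T)\,dX(t)$. Then

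$$
\mathrm E[Z\mid Y]=wT^{-p-1}\int_0^T\Psi(t/T)\,dY(t),\qquad \mathrm E\operatorname{Var}(Z\mid Y)=O(T^{-p-2}).
$$

So $Z$ has mean $w\theta_1$ and variance $O(T^{-p-1})$. Use $Z/w$ when $w$ is known. Otherwise use $Z/\hat w$ and the last assertion of Theorem 2. $\square$

For a cubic $\gamma$, the expected number of events $M$ is of order $T^5$, so the best relative error is of order $M^{-1/20}$. For constant $\gamma$, the asymptotic formula gives a root mean squared error of 10% only when $wT=160{,}000$, whatever the value of $\gamma$.

### 7.2 Crossing the Threshold

For $\Gamma(t)=\theta t^a$, Theorem 4 gives the following.

| Index | Expected number of events | Asymptotic minimax risk for $w$ |
|---|---|---|
| $a<1/2$ | order $T^{1+a}$ | $(1+a)/(w\theta T^{1+a})$ |
| $a=1/2$ | order $T^{3/2}$ | $T^{-3/2+o(1)}$ |
| $a>1/2$ | order $T^{1+a}$ | $4/\sqrt{awT}$ |

The change takes place within a logarithmic factor. For $\gamma(t)=\theta(1+t)^{-1/2}\log^c(2+t)$, the risk is $T^{-3/2+o(1)}$ for every $c<1$ and is of order $T^{-1/2}$ for every $c>1$.

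## 8 Discussion

The lower bounds apply to every procedure, including those built on the exact likelihood. For polynomial intensities, no such procedure has a smaller asymptotic minimax risk for $w$ than suitably tuned ratios of quadratic and linear statistics.

We have not treated the boundary case in which $G(T)$ is of the same order as $\sqrt T\log T$, and we have not identified the factor $T^{o(1)}$ in Theorem 4(ii) when $a=1/2$. It also remains to decide whether the maximum likelihood estimator attains the bounds, and to allow an unknown $\beta_0$ below the threshold.

## References

Čekanavičius, V. (2016). *Approximation Methods in Probability Theory*. Springer.

Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. *Electronic Journal of Statistics*, 5:2004–2030.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

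Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics*, 5:225–242.

Kendall, D. G. (1974). Hunting quanta. *Philosophical Transactions of the Royal Society A*, 276:231–266.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probability Theory and Related Fields*, 150:663–690.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10:1181–1197.

Møller, J. (2003). Shot noise Cox processes. *Advances in Applied Probability*, 35:614–640.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Annals of Statistics*, 39:772–802. See also arXiv:1001.3006.

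Stoltenberg, E. A., Mykland, P. A. and Zhang, L. (2019). A CLT for second difference estimators with an application to volatility and intensity. arXiv:1903.09873.

Wang, S. and Walker, S. G. (2023). A non-homogeneous count process: marginalizing a Poisson driven Cox process. arXiv:2304.06916.

## Appendix

### Proof of Lemma 2

We use the Fock space isometry (Last and Penrose, 2011, Theorem 1.1). Let $F$ be a square integrable function of a Poisson process with intensity $\nu$, and let $\nabla_yF$ be the change in $F$ when a point is added at $y$. Then

$$
\mathrm E F^2=\sum_{k\ge0}\frac1{k!}\int(\mathrm E\,\nabla_{y_1}\cdots\nabla_{y_k}F)^2\prod_{i\le k}\nu(y_i)\,dy_i. \tag{7}
$$

Under $Q^\tau$, the latent jumps and the events due to the floor form a Poisson process $\mathcal X$ on two copies of $I$. Its intensity $\nu$ is $\tau\gamma$ on the first copy and $\tau\ell$ on the second. For bounded $f$ take $F=\mathrm E[f(n,x)\mid\mathcal X]$. In $\langle Q^\tau,f\rangle=\mathrm EF$, multiplying $Q^\tau$ by $D_r$ amounts to applying $\nabla_r$ on the first copy. Multiplying it by $\Delta(\phi)$ amounts to applying $\int\phi(t)\nabla_t\,dt$ on the second.

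*Linearization.* For $s,r\in I$, let $x_{sr}=w\Delta(\mathbf 1_{(s,u']}-\mathbf 1_{(r,u']})$. The term $k=1$ of (7) gives $|x_{sr}|_\tau^2\le w^2L/(\tau\ell)\le\rho/\tau$. By (4), $|x_{sr}^k|_\tau\le(k\rho/\tau)^{k/2}$. For $s<r$ we have $1+D_s=(1+D_r)e^{x_{sr}}$, and therefore

$$
D_s-D_r-x_{sr}=D_r(e^{x_{sr}}-1)+(e^{x_{sr}}-1-x_{sr}).
$$

Summing the exponential series and using (4) and Lemma 1, we get $|D_s-D_r-x_{sr}|_{1/2}\le C\rho$. By antisymmetry this holds for all $s,r$.

Let $\psi_s(r)$ be the Green's function of $1-\delta^2\partial_r^2$ on $I$ with Neumann boundary conditions. It is a probability density in $r$. Define

$$
\tilde D_s=\int_I\psi_s(r)(D_r+x_{sr})\,dr=\int_I\psi_s(r)D_r\,dr+\Delta(\phi_s).
$$

Integrating the differential equation for $\psi_s$ shows that

$$
\phi_s(t)=w\Big\{\mathbf 1(t>s)-\int_u^t\psi_s\Big\}=-w\delta^2\psi_s'(t).
$$

We have $|D_s-\tilde D_s|_{1/2}\le C\rho$ and $|D_s+\tilde D_s|_{1/2}\le C\rho^{1/2}$. Hence $|D_s^2-\tilde D_s^2|_1\le C\rho^{3/2}$, which accounts for the error term in the lemma.

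*The main term.* Take $\tau=1$. Let $h_s$ equal $\psi_s$ on the first copy of $I$ and $\phi_s$ on the second, and put $h(y,y')=\int_I\gamma(s)h_s(y)h_s(y')\,ds$. The term $k=2$ of (7) and the Cauchy–Schwarz inequality give

$$
\Big|\frac12\int_I\gamma(s)\tilde D_s^2\,ds\Big|_1^2\le\frac12\iint\frac{h(y,y')^2}{\nu(y)\nu(y')}\,dy\,dy'.
$$

The right side can only increase if $\gamma$ is replaced by $\gamma_-$ in $\nu$. After this replacement, the weak form of the equation for $\psi_s$ gives

$$
\int\frac{h_sh_{s'}}{\nu}=\frac1{\gamma_-}\int_I(\psi_s\psi_{s'}+\delta^2\psi_s'\psi_{s'}')=\frac{\psi_s(s')}{\gamma_-}.
$$

The right side is thus at most $\frac12(\gamma_+/\gamma_-)^2\iint\psi_s(s')^2\,ds\,ds'$. The double integral is the sum of the squared eigenvalues of the Green's operator:

$$
\sum_{k\ge0}\Big(1+\frac{\pi^2k^2\delta^2}{L^2}\Big)^{-2}\le1+\frac{L}{\pi\delta}\int_0^\infty\frac{dx}{(1+x^2)^2}=1+\frac L{4\delta}.\qquad\square
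$$

### Proof of Theorem 1

Fix a large $b$ and put $u_j=(bj)^2$. Increasing $T$ to the next $u_j$ multiplies it by $1+o(1)$, and $f$ remains a function of the longer path. So we may assume $T=u_J$.

Let $t_0$ be the first $u_j$ exceeding $T^{1/(8a+16)}$, so that $t_0\Gamma(t_0)=o(T^{1/8})$. The points $u_j$ partition $(t_0,T]$ into blocks. On the block starting at $u$ take the floor $\ell=w\{\Gamma(u)-\Gamma(u)^{2/3}\}$. Then $p_I\le\exp\{-\Gamma(u)^{1/3}/2\}$ is negligible.

Let $\gamma_\pm$ be the extremes of $\gamma$ on the block, and put $R=2b\sqrt{aw}$. Since $L\sim2b\sqrt u$, (A1) and (2) give, uniformly over the blocks,

$$
m\sim\frac{2ab\,\Gamma(u)}{\sqrt u},\qquad\frac{\gamma_+}{\gamma_-}\to1,\qquad\frac L\delta\to R,\qquad m\rho\to1+R^2. \tag{8}
$$

Put $K=\lceil\log T\rceil$. As $\log u\ge c\log T$, the hypothesis on $G$ gives $K\rho\to0$ uniformly. By Lemma 1,

$$
|D_s^k|_1\le(2k\rho)^{k/2},\qquad 1\le k\le K+1. \tag{9}
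$$

For $k=K$ this bound is negligible. Since $\|D_s^K\|\le2^K\le2T$, Lemma 3 shows that $\sup_{s\ge t_0}\|D_s^KP\|$ is negligible too.

*Expansion of the logarithm.* Consider the entire function

$$
\mathcal R(x)=x-\sum_{k=1}^K\frac{(-1)^{k-1}}k(e^x-1)^k .
$$

It satisfies $\mathcal R(0)=0$ and $\mathcal R'(x)=(1-e^x)^K$. Also $H_T=0$ and $\|H_r-H_{r'}\|\le2w|r-r'|$. Telescoping $\mathcal R(H_r)P$ over partitions of $[s,T]$ with mesh tending to zero gives

$$
\|\mathcal R(H_s)P\|\le2w\int_s^T\|D_r^KP\|\,dr, \tag{10}
$$

which is negligible for $s\ge t_0$. Multiplying out,

$$
H_s(1+D_s)-D_s=\tfrac12D_s^2+\sum_{k=3}^{K+1}c_kD_s^k+(1+D_s)\mathcal R(H_s),\qquad|c_k|\le1 .
$$

Since $\|1+D_s\|=1$, the part of (3) with $s>t_0$ equals $\sum_I\mu_IP$ up to a negligible error in norm, where

$$
\mu_I=\int_I\gamma(s)\Big\{\tfrac12D_s^2+\sum_{k=3}^{K+1}c_kD_s^k\Big\}ds .
$$

*The blocks.* Successive bounds in (9) have ratio at most $\{2e(K+1)\rho\}^{1/2}$, which tends to zero. So the terms with $k\ge3$ contribute $O(m\rho^{3/2})=o(1)$ to $|\mu_I|_1$. By Lemma 2 and (8),

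$$
|\mu_I|_1^2\le\tfrac12+R/8+o(1).
$$

Each $\mu_I$ has total mass zero, and $\|\mu_I\|\le m2^{K+2}$ is polynomially bounded in $T$. Let $S_I$ be the density of $\mu_IQ_I$. By Lemma 3,

$$
\sum_I\langle\mu_IP,f\rangle=\operatorname{Cov}\Big(\sum_IS_I(\xi_I),\,f(X)\Big)
$$

up to a negligible multiple of $\|f\|_\infty$. The $\xi_I$ are independent and there are at most $\sqrt T/b$ of them. Hence

$$
\operatorname{Var}\sum_IS_I(\xi_I)\le\sqrt T\Big\{\frac1{2b}+\frac{\sqrt{aw}}4+o(1)\Big\},
$$

which is eventually below $\mathcal I$ if $b$ is large enough.

*The initial interval.* Lemma 3, (9) and (10) give

$$
\|H_{t_0}P\|\le\sum_{k\le K}\|D_{t_0}^kP\|+\|\mathcal R(H_{t_0})P\|=O(K).
$$

So for $s\le t_0$,

$$
\|\{H_s(1+D_s)-D_s\}P\|\le2wt_0+\|H_{t_0}P\|+2=O(t_0).
$$

The part of (3) with $s\le t_0$ therefore has norm $O(t_0\Gamma(t_0))=o(T^{1/8})$. This proves (5). $\square$

### Proof of Theorem 2

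Fix $b,B$ with $k_0>q$. For now let $\tilde w\in[w_-,w_+]$ be any $\mathcal F_{u_{J_0}}$-measurable pilot. On each block, $m=\int_I\gamma\sim\theta_1g(u)L\to\infty$. All estimates below are uniform over $J_0\le j<J$.

*Moments on one block.* If $\Psi$ is smooth and vanishes at both ends of $I$, then $-\int_I\Psi'\beta\,dt=w\int_I\Psi\,dY$. Hence $\mathrm E[U\mid\mathcal F_u]=w\int_I\gamma\Phi$, which $\Pi$ annihilates, and

$$
\operatorname{Cov}(U\mid\mathcal F_u)=w^2\int_I\gamma\,\Phi\Phi^\top dt+\int_I\mathrm E[\beta(t)\mid\mathcal F_u]\,\Phi'\Phi'^\top dt .
$$

It follows that

$$
\mathrm E[W\mid\mathcal F_u]=w\,\mathrm E[V\mid\mathcal F_u],\qquad\mathrm E[V\mid\mathcal F_u]=\frac{w\int_I\gamma\,\Phi^\top A\Phi}{g(u)L}=w\theta_1\operatorname{tr}A+o(1). \tag{11}
$$

Moreover $Y(u)/\Gamma(u)\to1$ in every $L^p$. Orthogonality of the sines and of the cosines, together with (2), gives $\operatorname{Cov}(U\mid\mathcal F_u)/(w^2m)\to\Sigma_w$ in every $L^p$.

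For bounded $\chi$,

$$
\log\mathrm E\big[e^{\int_I\chi\,dX}\mid\mathcal F_u\big]=\beta(u)\int_I(e^\chi-1)+\int_I\gamma(s)\Big[\exp\Big\{w\int_s^{u+L}(e^\chi-1)\Big\}-1\Big]ds .
$$

The integrands $\Phi'$, $\Phi'^\top A\Phi'$ and $(\Phi^\top A\Phi)'$ are all $O(1/L)$. So the joint conditional cumulants of their integrals, of any fixed order at least two, are $O(\beta(u)/L+m)$. This is $O(m)$ in every $L^p$. Expressing moments through cumulants, we obtain $\mathrm E\operatorname{Var}(V\mid\mathcal F_u)=O(1/m)$, $\mathrm E(W-wV)^4=O(1)$, and

$$
\operatorname{Var}(W-wV\mid\mathcal F_u)-2w^4\theta_1^2\operatorname{tr}\{(A\Sigma_w)^2\}\to0\quad\text{in }L^1. \tag{12}
$$

*The ratio.* Put $\bar V=\sum_j\mathrm E[V_j\mid\mathcal F_{u_j}]$. By (11) it is random only through $\tilde w$, and $\bar V\ge cJ$. Also $\mathrm E(\sum V_j-\bar V)^2=o(J)$. So for each fixed $\eta'\in(0,1)$, the event $\sum V_j<(1-\eta')\bar V$ has probability $o(1/J)$. Off this event,

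$$
|\hat w/w-1|\le\frac{|\sum_j(W_j-wV_j)|}{(1-\eta')\,w\bar V}. \tag{13}
$$

The summands are martingale differences. By (12), and since $\eta'$ is arbitrary,

$$
\mathrm E(\hat w/w-1)^2\le\mathrm E\,\frac{2\sum_j\operatorname{tr}\{(A_j\Sigma_w)^2\}}{(\sum_j\operatorname{tr}A_j)^2}+o(1/J). \tag{14}
$$

This is $O(1/J)$ for any pilot, so the pilot of Section 5.1 is uniformly consistent. The traces are uniformly Lipschitz in $\tilde w$. We may therefore replace $\tilde w$ by $w$ in (14).

The matrix $A_j-\Sigma_w^{-2}$ then has rank at most $2q$ and norm at most one. The norm of $\Sigma_w$ is bounded, for fixed $B$, uniformly in $b\ge1$. So both traces in (14) equal

$$
\operatorname{tr}\Sigma_w^{-2}+O_B(1)=\frac R\pi\int_0^{\pi B/(2\sqrt{aw})}\frac{dx}{(1+x^2)^2}+O_B(1),
$$

where $R=2b\sqrt{aw}$ and $O_B(1)$ is bounded in $b$. Choosing first $B$ and then $b$ large makes the ratio of each trace to $R/4$ as close to one as we wish. Since $2/(JR/4)\sim4/\sqrt{awT}$, the first assertion follows.

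Finally, Burkholder's inequality gives $\mathrm E\{\sum_j(W_j-wV_j)\}^4=O(J^2)$. By (13), $\Pr(|\hat w/w-1|>\eta')=o(1/J)$ for every $\eta'>0$. Hence $\mathrm E(w/\hat w-1)^2$ and $\mathrm E(\hat w/w-1)^2$ differ by $o(1/J)$. $\square$

### Proof of Theorem 3

Put $\kappa=n/\sqrt T=o(\log T)$. Then $a\le1/2$, $e^{C\kappa}=T^{o(1)}$ and $N\ge T^{3/20-o(1)}$. On $[\alpha T/2,T]$, the function $\gamma$ is of order $n/T$ and $\gamma'=O(n/T^2)$.

We discard events of negligible probability without further comment; a union of polynomially many such events is again negligible. Write $Y_j=Y(t_j)$. Since $\Gamma(\alpha T)/\Gamma(T)\to1/20$, Poisson tail bounds give

$$
cn\le Y_1\le Y_J/10\le Cn. \tag{15}
$$

They also show that $Y$ rises by at most $n^{1/3}$ over any $N$ consecutive blocks, because the mean rise is $O(n^{3/10})$.

*Conditional means.* Consider a trial value $v\ge w$. Put $\lambda=1-w/v\in[0,1-w_-/w_+]$ and $x=2\pi/(vL)$. The conditional mean $\bar\zeta_j=\mathrm E[\zeta_j\mid\mathcal F_{t_j}]$ equals

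$$
\exp\Big\{-ix\beta_0L+\beta(t_j)L(e^{ix}-1)+\int_0^L\gamma(t_j+L-y)\big(e^{wy(e^{ix}-1)}-1\big)dy\Big\}. \tag{16}
$$

Here $\beta(t_j)L(\sin x-x)=O(n/T)$ and $wy(e^{ix}-1)=2\pi i(1-\lambda)y/L+O(1/L)$. Use $\int_0^Le^{2\pi iy/L}dy=0$, the bound on $\gamma'$, and the fact that $Y_j$ is an integer. This yields

$$
\bar\zeta_j=\exp\{-r_j-2\pi i\lambda Y_j+O(\kappa\lambda+n/T)\}, \tag{17}
$$

where $r_j=\beta(t_j)L(1-\cos x)+\int_{t_j}^{t_j+L}\gamma$ lies in $[0,C\kappa]$. In particular, the conditional variance $1-|\bar\zeta_j|^2$ is at most $\min(1,C\kappa)$.

We now use the inequality of Freedman (1975). For real martingale differences bounded by 2, the probability that their sum exceeds $y$ while their conditional variances sum to at most $\sigma^2$ is at most $\exp\{-y^2/(2\sigma^2+4y)\}$. So for every trial value $v\ge w$ and every run of $N$ indices,

$$
\Big|\operatorname{Re}\sum_{\rm run}(\zeta_j-\bar\zeta_j)\Big|\le\sqrt N\log T=o(Nn^{-1/100}),\qquad\Big|\operatorname{Im}\sum_{j=1}^J(\zeta_j-\bar\zeta_j)\Big|\le\tfrac12\sqrt n\log T. \tag{18}
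$$

The smallest trial value $v\ge w$ has $\lambda=O(T^{-2})$, so $\bar\zeta_j=e^{-r_j}\{1+O(n/T)\}$. Since $e^{-r_j}\ge T^{-o(1)}$ and $Jn/T=o(\sqrt n)$, (18) shows that this value is accepted. Thus $\check w\ge w$. Each trial value $v\ge w$ falls under one of the following cases.

*Case 1: $\lambda\ge n^{-2/5}$.* By (16), $\bar\zeta_j$ is $\omega^{Y_j}$ times a nonrandom number of modulus at most one, where $\omega=\exp\{wL(e^{ix}-1)\}$. We have $|\omega|\le1$ and $\arg\omega=-2\pi\lambda+O(1/T)$ modulo $2\pi$. Hence $1-\operatorname{Re}\omega\ge c\lambda^2$.

Let $h=\lceil Jn^{-1/10}\rceil$. The rise of $Y$ over $(t_j-hL,t_j]$ is Poisson with mean at least $cn^{9/10}$, so

$$
\big|\mathrm E[\zeta_j\mid\mathcal F_{t_j-hL}]\big|\le\exp(-cn^{9/10}\lambda^2)\le\exp(-cn^{1/10}).
$$

Within each residue class of $j$ modulo $h+1$, the variables $\zeta_j-\mathrm E[\zeta_j\mid\mathcal F_{t_j-hL}]$ are martingale differences, and there are $O(n^{1/10})$ of them. Applying Freedman's inequality to each class gives $|\sum_{j\le J}\zeta_j|=O(Jn^{-1/20}\log T)$. Condition (a) would make the real part of this sum at least $(J-N)n^{-1/100}-N$, which is larger. So $v$ is rejected.

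*Case 2: $\lambda<n^{-2/5}$ and $\lambda Y_J\ge2/5$.* By (15), the interval $[\lambda Y_1,\lambda Y_J]$ contains $[k+0.3,k+0.4]$ for some integer $k$. Indeed $k=0$ works if $\lambda Y_J\le3$, and otherwise the interval has length greater than 2.

Over $N$ blocks, $\lambda Y_j$ rises by at most $n^{-1/15}$. There is therefore a run of $N$ indices on which $\lambda Y_j\in[k+0.3,k+0.4]$. On this run $\operatorname{Re}\bar\zeta_j\le0$ by (17). So (a) fails by (18), and $v$ is rejected.

*Case 3: $\lambda Y_J<2/5$.* Now $\sin(2\pi\lambda Y_j)\ge c\lambda n$ for every $j$. Since $\kappa=o(ne^{-C\kappa})$, (17) gives

$$
-\operatorname{Im}\sum_{j=1}^J\bar\zeta_j\ge cJe^{-C\kappa}\lambda n-O(\kappa).
$$

If $v$ is accepted, then (b) and (18) imply $\lambda\le Ce^{C\kappa}\log T/\sqrt{nT}$. This proves (6).

*The constant for $a<1/2$.* Compute $\check w$ from the data on $[0,T/\log T]$. By (6), $n|\check w/w-1|\to0$. Divide the remaining time alternately into short intervals of length $L'=n\log^2T=o(\sqrt T)$ and long intervals of length $\sqrt T$, ignoring a leftover piece at the end.

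If a short interval has $Z$ events, call the integer nearest to $(Z/L'-\beta_0)/\check w$ its *reading*. Given $Y$, the count $Z$ is Poisson with mean $O(nL')$. It deviates from this mean by $cL'$ with probability at most $2\exp(-c'\log^2T)$. So every reading differs by less than one from the average of $Y$ over its interval. Being an integer, the reading lies between the initial and final values of $Y$ on that interval.

Retain a long interval if the short intervals on its two sides have the same reading $k$. Since $Y$ is non-decreasing, it equals $k$ throughout such an interval. The integral $S$ of $Y$ over the retained set is thus known from the readings.

A long interval between two short ones is retained whenever $Y$ has no jump in any of the three, so only $O(n)$ long intervals are lost. The retained set therefore has length $T'=T-o(T)$. Since also $\sup_{t\le T}|Y(t)-\Gamma(t)|\le n^{2/3}$, we have $S\sim\int_0^T\Gamma$.

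Let $M'$ be the number of events in the retained set. Let $\hat w$ be $(M'-\beta_0T')/S$ clipped to $[w_-,w_+]$, with $S$ computed from the readings and $\hat w=w_-$ if $S\le0$. Condition on $Y$, on the data before $T/\log T$ and on the counts in the short intervals. These determine every event discarded above. Outside those events, $M'$ is conditionally Poisson with mean $\beta_0T'+wS$, so the conditional risk is at most $(\beta_0T+wS)/(wS)^2$. By (2),

$$
\mathrm E(\hat w/w-1)^2\le\frac{1+o(1)}{w\int_0^T\Gamma}=\frac{1+o(1)}{\mathrm E\,X(T)}.\qquad\square
$$
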